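# The Attainable Range of Generalized Correlation Regression for Non-Gaussian Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized correlation regression (GCR) models the off-diagonal entries of the logarithm of a within-cluster correlation matrix. Any values of these entries produce a positive definite matrix, but non-Gaussian responses need not have a joint distribution with that matrix. We determine how large a cube of parameters can be used freely.

Consider any non-Gaussian exponential family with fixed dispersion, with canonical parameters ranging over a compact interval of positive length in the interior of the parameter space. As the cluster size $m$ grows, the largest centred cube of transformed correlations that is attainable for every choice of means has half-width $\{\log m+\log\kappa+o(1)\}/m$. We identify $\kappa$ exactly, in terms of the convex order of the margins and the spacing of their support. We also show that no fixed scalar function of the correlation matrix gives a half-width of larger order than $m^{-1/2}$, and that replacing $\log R$ by $(R-R^{-1})/2$ achieves this order. The main tool is a dimension-free sufficient condition for a correlation matrix to be attained exactly with such margins.

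*Keywords:* Clustered data; Convex order; Correlation regression; Generalized $z$-transformation; Prescribed margins

## 1 Introduction

### 1.1 Background and Overview

Marginal models for clustered data specify two things separately: (i) the distribution of each response, and (ii) the correlation matrix $R$ of each cluster. For Gaussian responses, any positive definite $R$ is compatible with the margins. For binary, count or skewed responses, the two specifications can contradict each other.

Wang, Leng and Tang (2025) proposed GCR for responses of all these types. They combine exponential family margins with the regression

$$(\log R)_{jk}=\gamma_{jk}=w_{jk}^\top\alpha,\qquad j\ne k. \tag{1}$$

Every array $(\gamma_{jk})$ corresponds to exactly one positive definite correlation matrix (Archakov and Hansen, 2021), so $\alpha$ can be estimated without constraints. Their theory assumes correct specification and bounded cluster sizes, and they leave diverging clusters open. In their binary and count simulations, infeasible configurations are discarded and drawn again.

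This raises three questions:

1. **Range:** How large can the $\gamma_{jk}$ be before model (1) may fail to describe any distribution?
2. **Response type:** Which features of the margins determine that range?
3. **Transformation:** How much could be gained by replacing the matrix logarithm?

For large clusters, our answer to the first two is

$$\text{(Informal)}\qquad \text{all arrays with } |\gamma_{jk}|\le r \text{ are attainable}\iff e^{mr}\le\{\kappa+o(1)\}\,m,$$

where $\kappa$ is an explicit constant depending on the margins.

### 1.2 Existing Results

Correlations of binary responses are constrained by their means (Prentice, 1988). Chaganty and Joe (2004, 2006) studied compatibility for structured and unstructured matrices and its consequences for estimating equations. For symmetric binary margins, the attainable set is the cut polytope, whose parity inequalities are classical (Deza and Laurent, 1997). For uniform and arcsine margins, the first dimension containing an unattainable matrix was found by Wang and Zhang (2026) and Phillips (2026), respectively.

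Gaussian copulas do not reach the range studied here. With symmetric binary margins, the method of Emrich and Piedmonte (1991) cannot produce a common correlation below $(2/\pi)\arcsin\{-1/(m-1)\}$. This corresponds to $\gamma_{jk}\approx-1.01/m$.

Model (1) was introduced for Gaussian responses by Hu et al. (2024). Zwiernik (2025) studied the alternative covariance transformation $\Sigma-\Sigma^{-1}$, and Hansen and Tong (2026) developed a balanced version for correlations. The latter authors also show that matrix-log coordinates shrink under strong factor models. The scale $(\log m)/m$ is thus familiar as the size of these coordinates in special models.

The closest result on attainability is due to Hansen (2026). For symmetric binary margins, he shows that a uniformly drawn correlation matrix is attainable with probability tending to one. If the $\gamma_{jk}$ are instead independent centred normal variables of fixed variance, that probability tends to zero. Those statements concern random matrices and one margin. Ours cover every matrix in a cube and every non-Gaussian exponential family.

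### 1.3 Our Contributions

Under the conditions of Section 2.1, Theorem 1 determines the largest attainable cube to second order. Its upper bound uses two simple designs and classical convexity and parity arguments. The main work is to prove that no other array fails earlier, to this order.

Theorem 2 supplies a dimension-free criterion for exact attainability, which allows arbitrarily large and small eigenvalues. Theorem 4 shows that $m^{-1/2}$ is the best order available from a fixed spectral transformation.

Several proof ideas are borrowed. Random walks that freeze coordinates come from discrepancy theory and rounding (Lovett and Meka, 2015; Abbasi-Zadeh et al., 2022), and Harshaw et al. (2024) obtain related covariance upper bounds for random signs. We turn upper bounds into exact covariances using the cancellation principle of Rådström (1952). Our rounding step draws on Bernoulli-part decompositions (McDonald, 1979) and is related to complete mixability (Wang and Wang, 2011).

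Section 2 states the main results. Section 3 evaluates the constants and compares transformations, and Section 4 discusses scope. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Model Settings

Consider one cluster $(y_1,\dots,y_m)$ with margins $y_j\sim P_{\theta_j}$, where $P_\theta$ has density $\exp[\{y\theta-a(\theta)\}/\phi]$ with respect to a fixed measure on $\mathbb R$. Throughout, we assume:

- **(C1)** The dispersion $\phi>0$ is fixed, and the family is nondegenerate and not Gaussian.
- **(C2)** The $\theta_j$ range over a compact interval $\Theta$ of positive length in the interior of the natural parameter space.

A correlation matrix $R$ is *attainable* if, for every $(\theta_1,\dots,\theta_m)\in\Theta^m$, some random vector with these margins has correlation matrix $R$. With $\gamma_{jk}=(\log R)_{jk}$, define

$$r_m=\sup\{r:\ \text{every positive definite correlation matrix with }\max_{j\ne k}|\gamma_{jk}|\le r\text{ is attainable}\}.$$

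Define $r_m^+$ in the same way with the restriction $0\le\gamma_{jk}\le r$.

Let $\mu_\theta$ and $\sigma_\theta^2$ be the mean and variance of $P_\theta$, let $Z_\theta$ be the standardized response, and put $\sigma_*=\min_\Theta\sigma_\theta$. The *span* $h$ is the largest number such that the support lies in a translate of $h\mathbb Z$, with $h=0$ if there is none.

Write $U\le_{cx}Z$ if $\mathbb Eg(U)\le\mathbb Eg(Z)$ for every convex $g$. By Strassen (1965), this holds exactly when the two variables can be coupled with $\mathbb E(Z\mid U)=U$. Define

$$\begin{aligned}\rho_+&=\sup\{\operatorname{Var}U:\ U\le_{cx}Z_\theta\text{ for all }\theta\in\Theta\},\\ \rho_*&=\sup\{\operatorname{Var}U:\ U\le_{cx}Z_\theta\text{ and }-U\le_{cx}Z_\theta\text{ for all }\theta\in\Theta\}.\end{aligned}\tag{2}$$

Thus $\rho_*$ is the largest variance of a common factor that every margin can carry with either sign. Section A.1 shows that $0<\rho_*<1$, and that $\rho_+<1$ unless all the $Z_\theta$ have the same law.

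### 2.2 The Range of the Generalized z-Transformation

**Theorem 1.** *Under (C1)–(C2), as $m\to\infty$,*

$$r_m=\frac{\log m+\log\kappa+o(1)}{m},\qquad \kappa=\min\left\{\frac{\rho_*}{1-\rho_*},\ \frac{4\sigma_*^2}{h^2}\right\},$$

*where the second term in the minimum is infinite if $h=0$. If $\rho_+<1$, the same expansion holds for $r_m^+$ with $\kappa$ replaced by $\kappa_+=\rho_+/(1-\rho_+)$.*

To interpret the two terms, suppose that all $\gamma_{jk}$ equal $\gamma$. The common correlation is then (Archakov and Hansen, 2021)

$$\rho=\frac{e^{m\gamma}-1}{e^{m\gamma}+m-1}. \tag{3}$$

At $m\gamma=\log(Km)$, a common factor explains a fraction $K/(1+K)$ of the variance in the limit. Reversing the signs of one subgroup forces the margins to carry this factor in both directions. At $m\gamma=-\log(Km)$, the variance of the sum of standardized responses tends to $1/K$, which can be too small for a lattice variable.

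Both examples use only an intercept and a same-subgroup indicator. Theorem 1 says that these designs are asymptotically the worst among all pairwise covariates.

For the existence half of the theorem, we measure the distance of a positive definite matrix $C$ from the identity by

$$\delta_s(C)=\max_j\,(C^s+C^{-s})_{jj}-2.$$

**Theorem 2.** *Assume (C1)–(C2), and fix $1<s\le2$ and $0\le\rho<\rho_*$. There is $c>0$, independent of $m$, such that*

$$R=\ell\ell^\top+D^{1/2}CD^{1/2},\qquad D=\operatorname{diag}(1-\ell_j^2), \tag{4}$$

*is attainable whenever $\max_j\ell_j^2\le\rho$ and $C$ is a positive definite correlation matrix with $\delta_s(C)\le c$. If all $\ell_j\ge0$, it suffices that $\rho<\rho_+$. For Bernoulli margins, the statement is false at $s=1$, even with $\ell=0$.*

With $s=2$ and $\ell=0$, the criterion says that $R$ is attainable when every row of $R$ and of $R^{-1}$ has Euclidean norm close to one.

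## 3 Analysis of Specific Models

### 3.1 Binary, Count and Skewed Responses

Table 1 evaluates the constants in three cases.

| Margins | Range of means | $\rho_*$ | $\kappa$ |
|---|---|---|---|
| Bernoulli | $[p_0,p_1]$, with $p=\min(p_0,1-p_1)$ | $p/(1-p)$ | $\min\{p/(1-2p),\,4p(1-p)\}$ |
| Poisson | $[\mu_0,\mu_1]$, with $\mu_1\le\log2$ | $\mu_0$ | $\mu_0/(1-\mu_0)$ |
| Exponential | any satisfying (C2) | $1-(\log2)^2$ | $(\log2)^{-2}-1$ |

*Table 1: Constants in Theorem 1.*

For Bernoulli responses, the lattice term is the smaller one exactly when $p>(3-\sqrt3)/4\approx0.317$. Also $\rho_+=e^{-|\Theta|/2}$, where $|\Theta|$ is the range of the logits. For exponential responses, $\rho_*\approx0.520$ is below the value $\pi^2/6-1\approx0.645$ allowed by the pairwise Fréchet bounds. Checking pairs therefore does not locate the threshold in general.

### 3.2 The Nested Correlation Model

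For prenatal care data, Wang, Leng and Tang (2025) fit $\gamma_{jk}=\alpha_0+\alpha_1\mathbb I(\text{same family})$ and obtain positive estimates of both coefficients. The following finite-sample bound applies to such models.

**Proposition 3.** *Suppose that $m\ge2$ Bernoulli responses with logits $\theta_1,\dots,\theta_m$ have a positive definite correlation matrix with all $\gamma_{jk}\ge\alpha_0>0$. Let $\bar d$ be the average of $1-e^{-|\theta_j-\theta_k|/2}$ over pairs $j\ne k$. Then*

$$\alpha_0\,\bar d\le\frac{\log m}{m-1}.$$

Hence, for fixed $\alpha_0>0$ and $\alpha_1\ge0$, with $\bar d$ bounded away from zero, correct specification already implies bounded cluster sizes. In this setting there is no correctly specified diverging-cluster model to which the theory could be extended.

As an illustration, take the reported estimate $\hat\alpha_0=0.0468$ and a hypothetical community with one birth per mother. If two births have probabilities $0.1$ and $0.9$, their correlation cannot exceed $1/9$. Formula (3) violates this bound for every $m\ge37$.

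### 3.3 Comparisons with Other Transformations

For a function $f:(0,\infty)\to\mathbb R$, let $f(R)$ be obtained by applying $f$ to the eigenvalues of $R$. Define $r_m(f)$ as $r_m$, with $f(R)$ in place of $\log R$ and $\sup\emptyset=0$. Define $r_m(B)$ similarly for the balanced parametrization of Hansen and Tong (2026),

$$B(R)=\tfrac12(A-A^{-1}),\qquad A=\Delta^{1/4}R\Delta^{1/4},\qquad\Delta=\operatorname{diag}\{(R^{-1})_{jj}\}.$$

**Theorem 4.** *Under (C1)–(C2), as $m\to\infty$, $r_m(f)=O(m^{-1/2})$ for every fixed $f$. For $f_0(x)=(x-x^{-1})/2$, both $r_m(f_0)$ and $r_m(B)$ are of exact order $m^{-1/2}$.*

The maps $\log$, $f_0$ and $B$ agree to first order at independence, so their coordinates have the same local scale. Their cubes are nevertheless different sets of correlation matrices. The theorem compares the size of a freely usable parameter cube, and does not assert that one set contains another.

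## 4 Discussion

Under (C1)–(C2), the matrix logarithm gives a freely usable cube of half-width about $(\log m)/m$, and the response distribution enters only through the second-order term. A different spectral transformation can raise the order to $m^{-1/2}$, but no further.

These are worst-case statements. A particular model outside the cube may be attainable, for example when only a few pairs have large coefficients. The results also do not restrict the use of GCR matrices as working weights. We give no rate for the $o(1)$ term in Theorem 1, and we do not claim that the constructions are efficient samplers.

---

# Supplementary Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\preceq$ for the semidefinite order.

## A Construction

We build the standardized responses as a small random shift of the means plus conditionally centred noise. Lemma 5 constructs the shift, Lemma 6 bounds the covariance of the noise, and Lemma 7 makes the total covariance exact.

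### A.1 Shifting the Means

By (C2), $\sigma_\theta$ is bounded away from zero and infinity, and each moment of $Z_\theta$ is bounded uniformly in $\theta$. The law $F_\theta$ of $Z_\theta$ is weakly continuous in $\theta$. Some $\theta\in\Theta$ has $\mathbb EZ_\theta^3\ne0$, since otherwise $a$ would be quadratic on $\Theta$ and the family would be Gaussian.

For fixed margins, the couplings form a convex, weakly compact set on which pairwise products are uniformly integrable. Their correlation matrices therefore form a closed convex set.

Put $\chi_\theta(z)=(\operatorname{sgn}z-\mathbb E\operatorname{sgn}Z_\theta)/\mathbb E|Z_\theta|$. Hölder's inequality gives $\mathbb E|Z_\theta|\ge(\mathbb EZ_\theta^4)^{-1/2}$, so there is $t_0>0$ with $t_0|\chi_\theta|\le1/2$ for all $\theta\in\Theta$. For $|t|\le t_0$,

$$F_{\theta,t}(dz)=\{1+t\chi_\theta(z)\}F_\theta(dz)$$

is a probability law with mean $t$. Averaging it over any centred random $t\in[-t_0,t_0]$ returns $F_\theta$.

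Taking $t=\pm t_0$ with equal probabilities shows that $\rho_*\ge t_0^2$. For centred variables, $U\le_{cx}Z$ is equivalent to $\mathbb E(U-z)_+\le\mathbb E(Z-z)_+$ for all $z$. The admissible $U$ in (2) have bounded fourth moments, so both suprema are attained by weak compactness. In a coupling with $\mathbb E(Z\mid U)=U$, equal variances force $Z=U$. Some $Z_\theta$ is asymmetric, so $\rho_*<1$. Likewise, $\rho_+<1$ unless all the $F_\theta$ coincide.

**Lemma 5.** *Let $s>1$ and $t_1>0$. There is $q\in(0,1/2]$, independent of $m$, with the following property. Every $Q\succeq0$ with $Q_{jj}\le q$ and $(Q^s)_{jj}\le8$ for all $j$ is the covariance matrix of a centred, finitely supported random vector in $[-t_1,t_1]^m$.*

*Proof.* Fix an integer $k>1/(s-1)$. We first show that there is $L=L(k)\ge1$ such that, if $0\preceq Q\preceq\Lambda I$ and $Q_{jj}\le q$ with $0<q\le\Lambda$, then

$$Q\in\operatorname{conv}\{zz^\top:z\in[-t,t]^m\},\qquad\text{where } t^{2k+2}=L\Lambda q^k. \tag{5}$$

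Multiplying by an independent random sign then gives a centred, finitely supported vector with covariance $Q$.

If (5) fails, there is a symmetric $A$ with $z^\top Az<\operatorname{tr}(AQ)$ on the whole cube. Let $\Pi$ project onto the span of the eigenvectors of $Q^{1/2}AQ^{1/2}$ with positive eigenvalues, and put $u_j=(\sqrt2/t)\Pi Q^{1/2}e_j$. Then

$$|u_j|^2\le2q/t^2\le2,\qquad\sum_ju_ju_j^\top\preceq(2\Lambda/t^2)I.$$

Let $w(z)=(1-z^{2k+2})_+^3$, and let $\psi=-\log w$ on $(-1,1)$. The power series of $\psi$ shows that $\psi''$ is nonnegative and increasing in $|z|$. Differentiation gives $w\psi''\le6(2k+2)^2z^{2k}$.

Let $X$ have density $p(x)\propto e^{-|x|^2/2}\prod_jw(u_j^\top x)$. Since $w$ is $C^2$ and $w'^2/w$ is bounded, integration by parts gives the Cramér–Rao inequality $\operatorname{Cov}X\succeq J^{-1}$, where

$$J=-\mathbb E\nabla^2\log p(X)=I+\sum_j\mathbb E\psi''(u_j^\top X)\,u_ju_j^\top.$$

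For $u_j\ne0$, the density of $u_j^\top X$ is proportional to $e^{-z^2/(2|u_j|^2)}w(z)g(z)$, where $g$ is even. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $g$ is nonincreasing in $|z|$. Removing $g$ from the density can therefore only increase the mean of $\psi''$. With $N$ standard normal,

$$\mathbb E\psi''(u_j^\top X)\le\frac{6(2k+2)^2|u_j|^{2k}\,\mathbb EN^{2k}}{\mathbb Ew(\sqrt2N)}\le\frac L2\left(\frac q{t^2}\right)^k$$

for a suitable $L(k)$. Hence $J\preceq2I$. The vector $z=\sqrt2\,Q^{1/2}\Pi X$ lies in $[-t,t]^m$ and satisfies

$$\mathbb Ez^\top Az\ge\operatorname{tr}(\Pi Q^{1/2}AQ^{1/2}\Pi)\ge\operatorname{tr}(AQ).$$

This contradiction proves (5).

For the lemma, write $Q=\sum_{i\ge0}Q_i$, where $Q_0$ retains the eigenvalues in $[0,1]$ and $Q_i$ those in $(2^{i-1},2^i]$. The diagonal entries of $Q_i$ are at most $q_i=\min\{q,\,8\cdot2^{-(i-1)(s-1)}\}$. Apply (5) to each nonzero $Q_i$ and add independent vectors. Each coordinate of the sum is bounded by

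$$\sum_{i\ge0}(L2^iq_i^k)^{1/(2k+2)}.$$

Since $k(s-1)>1$, this tends to zero as $q\to0$ by dominated convergence. ∎

### A.2 Coupling the Noise

**Lemma 6.** *Fix $1<s\le2$, $q\in(0,1/2]$ and finite constants $(L_p)_{p\ge1}$. There are $c,L>0$, independent of $m$, with the following property.*

*Let $C\succ0$ satisfy $\delta_s(C)\le c$, and let $b\in[-1,1]^m$. Prescribe centred conditional laws for $\xi_1,\dots,\xi_m$ given a $\sigma$-field $\mathcal G$, such that $\mathbb E\xi_j^2\le1-q$ and $\mathbb E|\xi_j|^p\le L_p$ for all $j,p$. Then these laws have a coupling with*

$$\operatorname{Cov}\xi\preceq(1-q/4)I,\qquad\operatorname{Cov}\xi\preceq(1-q/4)C,\qquad\mathbb E(b^\top\xi)^4\le Lm^{1/100}.$$

*Proof.* Let $\Pi$ be the spectral projection of $C$ for eigenvalues below $1-q/4$. Put

$$M=c^{-1/2}C^{-s}\Pi,\qquad\Omega=I+M+(q/8)bb^\top.$$

The identity $\lambda^s+\lambda^{-s}-2=\lambda^{-s}(1-\lambda^s)^2$ gives $M_{jj}\le16\sqrt c/q^2$. For small $c$, therefore, $\Omega_{jj}\le1+q/4$.

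As in Skorokhod's embedding, every centred law is a mixture of centred laws on at most two points. Given $\mathcal G$, draw one such component for each coordinate.

Start a process $X_u$ at zero. Let $A=A_u$ be the set of coordinates lying strictly between their two support points. Move these coordinates as a Brownian motion with covariance $(\Omega_{AA})^{-1}$ per unit time, and keep the others fixed. Write $\Sigma_A$ for this matrix padded with zeros.

After at most $m$ phases the process stops, at a vector $\xi$. Given $\mathcal G$ and the chosen components, each coordinate is a bounded martingale ending at one of its support points. Thus $\xi_j$ has the prescribed conditional law, and

$$\operatorname{Cov}\xi=\mathbb E\int_0^\infty\Sigma_{A_u}\,du.$$

Let $\tau_j$ be the time at which coordinate $j$ stops. For $j\in A$ we have $(\Sigma_A)_{jj}\ge1/\Omega_{jj}$, so $\tau_j\le(1+q/4)\langle X_j\rangle_\infty$. It follows that $\mathbb E\tau_j\le1-3q/4$. The Burkholder–Davis–Gundy (BDG) and Doob inequalities also give $\mathbb E\tau_j^p\le L_p'$, with constants independent of $m$ and $c$. Since $\Omega\succeq I$,

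$$\operatorname{Cov}\xi\preceq\operatorname{diag}(\mathbb E\tau_j)\preceq(1-3q/4)I. \tag{6}$$

Next, we use

$$x^\top\Sigma_Ax=\max_{\operatorname{supp}y\subseteq A}(2x^\top y-y^\top\Omega y). \tag{7}$$

This gives $b^\top\Sigma_Ab\le8/q$. By BDG, $\mathbb E(b^\top\xi)^4$ is at most a constant times $\mathbb E\max_j\tau_j^2\le(mL'_{200})^{1/100}$.

It remains to compare the covariance with $C$. For any $z$, we have $y^\top My\ge2y^\top Mz-z^\top Mz$. Hence (7) gives

$$x^\top\Sigma_Ax\le\sum_{j\in A}(x-Mz)_j^2+z^\top Mz.$$

Take $p=s/(s-1)$ and $\pi_u=L_p'u^{-p}$, so that $\Pr(j\in A_u)\le\pi_u$. Choosing $z=\pi_u(I+\pi_uM)^{-1}x$ yields

$$\mathbb E\,x^\top\Sigma_{A_u}x\le x^\top(\pi_u^{-1}I+M)^{-1}x.$$

For $\lambda>0$, we have $\int_0^\infty(u^p/L_p'+\lambda)^{-1}du=L''\lambda^{-1/s}$, with $L''$ independent of $m$ and $c$. Thus, for $x_2$ in the range of $\Pi$ and $c$ small enough,

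$$\|x_2^\top\xi\|_2^2\le L''c^{1/(2s)}x_2^\top Cx_2\le(q/4)\,x_2^\top Cx_2.$$

For $x_1$ in the kernel of $\Pi$, (6) gives $\|x_1^\top\xi\|_2^2\le(1-q/2)x_1^\top Cx_1$. For $x=x_1+x_2$, the triangle and Cauchy–Schwarz inequalities now give $\|x^\top\xi\|_2^2\le(1-q/4)x^\top Cx$. ∎

### A.3 Matching the Covariance

**Lemma 7.** *Let $1<s\le2$, and let $t_1,q$ be as in Lemma 5. Let $C$ be a correlation matrix with $(C^s)_{jj}\le3$ for all $j$, and let $\mathcal K$ be a closed convex set of matrices with unit diagonal. Suppose that, for every centred, finitely supported random vector $t\in[-t_1,t_1]^m$ with all variances equal to $q$, there is $N$ such that*

$$0\preceq N\preceq I,\qquad N\preceq C,\qquad\operatorname{Cov}t+N\in\mathcal K.$$

*Then $C\in\mathcal K$.*

*Proof.* Apply the hypothesis to a vector with covariance $qI$, obtaining $N_0$. Given $N_i$, the matrix $Q=C-N_i$ is positive semidefinite, has diagonal $q$, and satisfies $Q\preceq C\preceq Q+I$. The function $x^{s/2}$ is operator monotone, so

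$$Q^{s/2}\preceq C^{s/2}\preceq(Q+I)^{s/2}\preceq Q^{s/2}+I.$$

Consequently $(Q^s)_{jj}=|Q^{s/2}e_j|^2\le(\sqrt3+1)^2<8$. Lemma 5 and the hypothesis give $N_{i+1}$ with $C-N_i+N_{i+1}\in\mathcal K$. Averaging over $i<k$ gives $C+(N_k-N_0)/k\in\mathcal K$. Let $k\to\infty$. ∎

## B Theory

### B.1 Proof of Theorem 2

Fix $\theta_1,\dots,\theta_m$. Choose an admissible $U$ in the relevant line of (2), with variance $\rho_1>\rho$. Strassen's theorem gives kernels $\Psi_j(u,\cdot)$ with mean $\operatorname{sgn}(\ell_j)u$ and $\mathbb E\Psi_j(U,\cdot)=F_{\theta_j}$. Put

$$\pi_j=|\ell_j|/\sqrt{\rho_1},\qquad t_1=(1-\sqrt{\rho/\rho_1})\,t_0,$$

and take $q$ from Lemma 5.

Let $t$ be as in Lemma 7, independent of $U$. Given $(U,t)$, assign to $Z_j$ the law

$$\pi_j\Psi_j(U,\cdot)+(1-\pi_j)F_{\theta_j,\,t_j\sqrt{D_{jj}}/(1-\pi_j)}.$$

Its unconditional law is $F_{\theta_j}$, and

$$Z_j=\ell_jU/\sqrt{\rho_1}+\sqrt{D_{jj}}\,(t_j+\xi_j),\qquad\mathbb E(\xi_j\mid U,t)=0.$$

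Comparing variances gives $\mathbb E\xi_j^2=1-q$. Since $D_{jj}\ge1-\rho$, each moment of $\xi_j$ is uniformly bounded.

Couple the $\xi_j$ by Lemma 6, with $b=0$ and $c\le1$. Then $N=\operatorname{Cov}\xi$ satisfies $N\preceq I$ and $N\preceq C$, and

$$\operatorname{Cov}Z=\ell\ell^\top+D^{1/2}(\operatorname{Cov}t+N)D^{1/2}.$$

Apply Lemma 7 to the set of $C'$ for which $\ell\ell^\top+D^{1/2}C'D^{1/2}$ is the correlation matrix of a coupling of these margins. This proves attainability.

For the last assertion, Alon et al. (2006) show that there are nonzero symmetric $m\times m$ matrices $A_m$ with zero diagonal, and correlation matrices $Q_m$, such that

$$\operatorname{tr}(A_mQ_m)\Big/\max_{x\in\{-1,1\}^m}x^\top A_mx\longrightarrow\infty.$$

For fixed $\varepsilon\in(0,1)$, the matrix $C=(1-\varepsilon)I+\varepsilon Q_m$ has $\delta_1(C)\le\varepsilon/(1-\varepsilon)$. Standardized Bernoulli responses are bounded by some $L$, so multilinearity gives $\mathbb EZ^\top A_mZ\le L^2\max_xx^\top A_mx$. For large $m$, this is smaller than $\operatorname{tr}(A_mC)=\varepsilon\operatorname{tr}(A_mQ_m)$. Hence $C$ is not attainable, however small $\varepsilon$ is. ∎

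### B.2 Spectral Structure of the Cube

In Sections B.2–B.4, fix $K>0$, and put $T=\log(Km)$ and $s=11/10$. All error terms are uniform over the matrices under consideration.

**Lemma 8.** *For large $m$, every positive definite correlation matrix $R$ with $\max_{j\ne k}|\gamma_{jk}|\le T/m$ satisfies one of the following.*

*(i) It has the form (4), with $C$ a correlation matrix, $\delta_s(C)=o(1)$ and $\max_j\ell_j^2\le K/(1+K)+o(1)$.*

*(ii) It has an eigenvector $b$, with eigenvalue below one, such that*

$$\max_j|b_j|=1,\qquad|b|^2\ge m/2,\qquad b^\top Rb\ge1/K-o(1).$$

*Its other eigenvalues are at least $e^{-3T/4}$. The matrix $C$ obtained by changing the eigenvalue of $b$ to one has $\delta_s(C)=o(1)$.*

*If all $\gamma_{jk}\ge0$, then (i) holds with all $\ell_j\ge0$.*

*Proof.* Write $\log R=\Gamma+\operatorname{diag}(x_j)$, where $\Gamma$ has zero diagonal. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\log R$, with orthonormal eigenvectors $v_k=(v_{kj})_j$. Then

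$$\|\Gamma\|_F\le T,\qquad\sum_kv_{kj}^2(\lambda_k-x_j)^2=\sum_{k\ne j}\gamma_{jk}^2\le T^2/m. \tag{8}$$

Jensen's inequality gives $x_j\le\log R_{jj}=0$. Hence $\log R\preceq\Gamma$, and $\lambda_2\le T/\sqrt2<3T/4$.

For $u,x\le3T/4$, Taylor's theorem gives $|e^u-e^x|\le e^x|u-x|+e^{3T/4}(u-x)^2$. Combining this with (8),

$$\sum_{k:\lambda_k\le3T/4}v_{kj}^2|e^{\lambda_k}-e^{x_j}|\le\frac T{\sqrt m}+\frac{T^2e^{3T/4}}m=O(m^{-1/5}). \tag{9}$$

Set $\ell=0$ if $\lambda_1\le3T/4$, and $\ell=(e^{\lambda_1}-1)^{1/2}v_1$ otherwise. In the second case, (8) gives $v_{1j}^2\le T^2/(m\lambda_1^2)\le2/m$. In both cases, $R_{jj}=1$ and (9) imply

$$e^{x_j}=1-\ell_j^2+O(m^{-1/5}). \tag{10}$$

Suppose that $\ell\ne0$. By Jensen's inequality,

$$\lambda_1=v_1^\top\Gamma v_1+\sum_jv_{1j}^2x_j\le T+\log\sum_jv_{1j}^2e^{x_j}.$$

Using (10) and $\sum_jv_{1j}^4\ge1/m$, we get $e^{\lambda_1}/m\le K\{1-e^{\lambda_1}/m+o(1)\}$. Thus $e^{\lambda_1}/m\le K/(1+K)+o(1)$. Since $e^u/u^2$ increases for $u\ge2$,

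$$\ell_j^2\le\frac{T^2}m\cdot\frac{e^{\lambda_1}}{\lambda_1^2}\le\frac K{1+K}+o(1).$$

Equation (10) now shows that $\max_j|x_j|=O(1)$ in all cases. The argument for (9) therefore also gives

$$\sum_{k:\lambda_k\ge-3T/4}v_{kj}^2|e^{-\lambda_k}-e^{-x_j}|=O(m^{-1/5}). \tag{11}$$

By Weyl's inequality, the $\lambda_k$ differ from the eigenvalues of $\Gamma$ by $O(1)$. Since $\|\Gamma\|_F\le T$ and $2(3/4)^2>1$, at most one $\lambda_k$ lies outside $[-3T/4,3T/4]$.

If $\lambda_m<-3T/4$, then $\ell=0$ and $x_j=O(m^{-1/5})$. Hence $|\lambda_m|\le T+o(1)$, and (8) gives

$$\max_jv_{mj}^2\le\{1+o(1)\}\frac{T^2}{m\lambda_m^2}\le\frac2m,\qquad e^{|\lambda_m|}\max_jv_{mj}^2\le K+o(1).$$

So $b=v_m/\max_j|v_{mj}|$ has the properties stated in (ii).

In every case, let $\Sigma$ be $R$ with its exceptional eigenvalue, if any, changed to one. Put $C=D^{-1/2}\Sigma D^{-1/2}$, with $D$ as in (4). If $\lambda_m\ge-3T/4$, then $\Sigma=R-\ell\ell^\top$, so $C$ is a correlation matrix satisfying (4). Otherwise $C=\Sigma$ is the matrix in (ii).

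An exceptional eigenvector has squared entries at most $2/m$, so (9)–(11) give $\delta_1(C)=O(m^{-1/5})$. The spectrum of $C$ lies in $[1/m,m]$. On that interval,

$$\lambda^s+\lambda^{-s}-2\le s^2m^{s-1}(\lambda+\lambda^{-1}-2),$$

as follows from $1-\lambda^{-s}\le s(1-\lambda^{-1})$ for $\lambda\ge1$ and symmetry under $\lambda\mapsto1/\lambda$. Hence $\delta_s(C)=O(m^{-1/10})$.

Finally, suppose that all $\gamma_{jk}\ge0$. The entries of $\Gamma-\frac T{2m}\mathbf1\mathbf1^\top$ are at most $T/(2m)$ in absolute value, so $\Gamma\succeq-(T/2)I$. This excludes $\lambda_m<-3T/4$. By the Perron–Frobenius theorem, $v_1$ can be chosen nonnegative. ∎

### B.3 The Nearly Singular Case

**Lemma 9.** *If $Kh^2<4\sigma_*^2$, then for large $m$ every matrix in case (ii) of Lemma 8 is attainable.*

*Proof.* Fix the margins and abbreviate $\mu_{\theta_j},\sigma_{\theta_j}$ to $\mu_j,\sigma_j$. Take $q$ from Lemma 5 with $t_1=t_0$. Choose $\varepsilon>0$ so small that

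$$\sqrt\vartheta+\frac{\varepsilon\sqrt K}{\sigma_*}<1,\qquad\text{where }\vartheta=\max\left\{1-\frac q4,\ \frac{K(h+\varepsilon)^2}{4\sigma_*^2}\right\}. \tag{12}$$

Let $t$ be as in Lemma 7. Let $H_j$ be the image of $F_{\theta_j,t_j}$ under $z\mapsto\mu_j+\sigma_jz$, with mean $\tilde\mu_j=\mu_j+\sigma_jt_j$. We construct $y$ with $y_j\mid t\sim H_j$ such that $\xi_j=(y_j-\tilde\mu_j)/\sigma_j$ satisfies

$$\operatorname{Cov}\xi\preceq I,\qquad\operatorname{Cov}\xi\preceq R. \tag{13}$$

Such a vector has the required margins and correlation matrix $\operatorname{Cov}t+\operatorname{Cov}\xi$. Since $(R^s)_{jj}\le(C^s)_{jj}\le3$, Lemma 7 applied to $R$ then completes the proof. The error terms below depend only on the family, $\Theta$, $K$ and $\varepsilon$.

**Step 1: A batch of responses with an adjustable sum.** The group generated by differences of support points is $h\mathbb Z$ if $h>0$, and is dense otherwise. Hence there are support points $z_i,z_i'$, $1\le i\le d$, with $0<\sum_i(z_i'-z_i)<h+\varepsilon$.

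Condition one fixed $P_\theta$ on small intervals around these points, obtaining laws $\nu_i,\nu_i'$. Take the intervals of length at most $\varepsilon/(2d)$, and small enough that

$$h'=\sum_i\{\operatorname{mean}(\nu_i')-\operatorname{mean}(\nu_i)\}\in(0,h+\varepsilon).$$

Let $\nu=(2d)^{-1}\sum_i(\nu_i+\nu_i')$, with mean $\bar\nu$. This law has compact support, and its density with respect to $P_\theta$ is bounded uniformly over $\Theta$.

Put $g=\lceil m^{1/50}\rceil$ and $n=2dg$. For an integer $J\in[-g,g]$, form a *batch of index $J$* by taking $g+J$ stratified draws from each $\nu_i'$ and $g-J$ from each $\nu_i$, then permuting all $n$ values uniformly. Here $k$ stratified draws are the quantiles at $(1-U)/k,\dots,(k-U)/k$, for one uniform $U\in(0,1)$.

By telescoping, the sum of such draws varies over a range no longer than the supporting interval. The sum of the batch is therefore within $\varepsilon$ of $n\bar\nu+Jh'$. Each entry has law $\nu+(J/n)\sum_i(\nu_i'-\nu_i)$, which averages to $\nu$ when $J$ is random and centred.

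**Step 2: Reserving coordinates for the batch.** Since $|b|^2\ge m/2$, at least $m/4$ coordinates have $|b_j|\ge1/2$. For these, $\omega_j=b_j/\sigma_j$ is bounded away from zero, and $|\omega_j|\le1/\sigma_*$.

The pairs $(\omega_j,\tilde\mu_j)$ lie in a bounded set, which can be covered by $O(n^4)=O(m^{0.08})$ squares of side $n^{-2}$. Given $t$, we can therefore choose a set $S_0$ of $n_0=\lceil m^{0.9}\rceil$ such coordinates whose pairs lie in one square. Let $(\omega,\tilde\mu)$ be one of these pairs.

Choose $S\subset S_0$ uniformly with $|S|=n$. Put $\eta=n/n_0$ and $\mathcal G=\sigma(t,S)$. Define $H_j'=(H_j-\eta\nu)/(1-\eta)$ for $j\in S_0$, and $H_j'=H_j$ otherwise. Since $P_{\theta_j}/2\le H_j\le3P_{\theta_j}/2$, for large $m$ each $H_j'$ is a probability law bounded by $2P_{\theta_j}$. Denote its mean by $\mu_j'$.

Given $\mathcal G$, prescribe $y_j\sim H_j'$ and $\xi_j'=(y_j-\mu_j')/\sigma_j$ for $j\notin S$. Set $\xi_j'=0$ for $j\in S$. For $j\in S_0$, we have $(1-\eta)\operatorname{Var}H_j'\le\operatorname{Var}H_j$. Hence, for every $j$,

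$$\mathbb E\xi_j'^2\le\mathbb E\operatorname{Var}(H_j)/\sigma_j^2=1-q.$$

Each higher moment is uniformly bounded. Couple the $\xi_j'$ by Lemma 6, using $C$ and $b$ from case (ii).

**Step 3: Choosing the index.** Put $W=-b^\top\xi'/(\omega h')$. Let $\widetilde W$ be $W$ clipped to $[-g/2,g/2]$, and let $W'=\widetilde W-\mathbb E(\widetilde W\mid\mathcal G)$. Then $|W'|\le g$. Since $\mathbb E(W\mid\mathcal G)=0$,

$$\mathbb E(W-W')^2\le\mathbb E(W-\widetilde W)^2\le4\,\mathbb EW^4/g^2=o(1).$$

Round $W'$ at random and without bias to an adjacent integer $J$. Fill the coordinates in $S$ with a batch of index $J$. As $\mathbb E(J\mid\mathcal G)=0$, each of them has conditional law $\nu$ given $\mathcal G$. Averaging over $S$ shows that $y_j\mid t\sim H_j$ for every $j$.

**Step 4: Bounding the covariance.** Write $\xi=\xi'+\zeta$. Then $\zeta_j=0$ outside $S_0$, while

$$\zeta_j=\frac{y_j-\tilde\mu_j}{\sigma_j}\quad(j\in S),\qquad\zeta_j=\frac\eta{1-\eta}\cdot\frac{\tilde\mu_j-\bar\nu}{\sigma_j}\quad(j\in S_0\setminus S).$$

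Thus $\sum_j|\zeta_j|=O(n)$ surely, and $\mathbb E|\zeta_j|=O(\eta)$. By Cauchy–Schwarz,

$$\mathbb E(x^\top\zeta)^2\le\mathbb E\Big(\sum_j|\zeta_j|\sum_jx_j^2|\zeta_j|\Big)=O(n\eta)|x|^2=o(m^{-3/4})|x|^2. \tag{14}$$

Together with Lemma 6, this proves the first inequality in (13).

Replacing each $(\omega_j,\tilde\mu_j)$ by $(\omega,\tilde\mu)$, and using $(n_0-n)\eta/(1-\eta)=n$, gives

$$b^\top\zeta=\omega\Big(\sum_{j\in S}y_j-n\bar\nu\Big)+O(1/n).$$

Therefore

$$b^\top\xi=V+e,\qquad V=\omega h'(J-W'),\qquad\|e\|_2\le\varepsilon/\sigma_*+o(1).$$

The rounding error $V$ has conditional mean zero given $(\mathcal G,\xi')$, and $\mathbb EV^2\le(h+\varepsilon)^2/(4\sigma_*^2)$.

Write $x=x_0+zb$ with $x_0\perp b$. Then

$$x^\top Rx\ge x_0^\top Rx_0+\{1/K-o(1)\}z^2,\qquad x_0^\top Cx_0=x_0^\top Rx_0\ge(Km)^{-3/4}|x_0|^2.$$

Decompose $x^\top\xi=(x_0^\top\xi'+zV)+(x_0^\top\zeta+ze)$. The two terms in the first bracket are uncorrelated. Lemma 6 and (14) now give

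$$\|x^\top\xi\|_2\le\Big\{\sqrt\vartheta+\frac{\varepsilon\sqrt K}{\sigma_*}+o(1)\Big\}(x^\top Rx)^{1/2}.$$

By (12), the second inequality in (13) holds for large $m$. ∎

### B.4 Proof of Theorem 1

**Attainability.** Let $K<\kappa$, and fix $\rho$ with $K/(1+K)<\rho<\rho_*$. For large $m$, case (i) of Lemma 8 is covered by Theorem 2, and case (ii) by Lemma 9. Hence $mr_m\ge\log(Km)$. For nonnegative arrays, case (i) holds with $\ell\ge0$. The same argument gives $mr_m^+\ge\log(Km)$ for large $m$ whenever $K<\kappa_+$.

For the converse, suppose that the cube of half-width $T/m$ is attainable for infinitely many $m$. We show that $K\le\kappa$.

**The factor constraint.** Choose a sequence $(\theta^{(i)},\epsilon^{(i)})$ dense in $\Theta\times\{-1,1\}$. Form $k=\lfloor\sqrt m\rfloor$ disjoint blocks of size $k$. Give each coordinate $j$ in block $i$ the parameter $\theta_j=\theta^{(i)}$ and sign $\epsilon_j=\epsilon^{(i)}$, and assign the remaining coordinates arbitrarily.

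Take $\gamma_{jl}=\epsilon_j\epsilon_lT/m$, and let $Z$ be a standardized vector attaining this array. The logarithm commutes with conjugation by diagonal sign matrices. By (3), the variables $\epsilon_jZ_j$ have a common correlation tending to $\bar\rho=K/(1+K)$. Their block averages $\bar Z_i$ satisfy

$$\operatorname{Var}\bar Z_i\to\bar\rho,\qquad\mathbb E(\bar Z_i-\bar Z_1)^2\le2/k,\qquad\bar Z_i\le_{cx}\epsilon^{(i)}Z_{\theta^{(i)}},$$

the last by Jensen's inequality.

The fourth moments are bounded. Along a subsequence, all the $\bar Z_i$ therefore converge in law to one centred $U$ with variance $\bar\rho$. The inequalities for $\mathbb E(\cdot-z)_+$ pass to the limit. By density and continuity, $\pm U\le_{cx}Z_\theta$ for every $\theta\in\Theta$. Hence $K/(1+K)\le\rho_*$.

If only the nonnegative cube is assumed attainable, the same argument with all signs positive gives $K/(1+K)\le\rho_+$.

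**The lattice constraint.** Suppose that $h>0$ and the support lies in $y_0+h\mathbb Z$. By (C2), there are $\theta(m)\in\Theta$ converging to a minimizer of $\sigma_\theta$ such that $m(\mu_{\theta(m)}-y_0)\in h(\mathbb Z+1/2)$.

Give every response this parameter, and take all $\gamma_{jk}=-T/m$. The sum of the responses is always at distance at least $h/2$ from its mean. By (3),

$$\frac{h^2}4\le\operatorname{Var}\sum_jy_j=\sigma_{\theta(m)}^2\frac{m^2e^{-T}}{e^{-T}+m-1}\longrightarrow\frac{\sigma_*^2}K.$$

Thus $K\le\kappa$. Letting $K$ approach $\kappa$ from either side proves $mr_m-\log m\to\log\kappa$. The statement for $r_m^+$ follows in the same way. ∎

### B.5 Proof of Theorem 4

**Upper bound.** Choose $\theta$ with $\mathbb EZ_\theta^3\ne0$. Taylor expansion gives $\omega\in(0,1]$ with $\delta=|\mathbb E\sin(\omega Z_\theta)|>0$. Fix an integer $N>(4/\delta)^3$. Let $k$ be the largest power of four with $m'=Nk\le m$, so that $k>m/(4N)$.

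When $k$ is a power of four, $\mathbb R^k$ contains $k/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm k^{-1/2}$ (Calderbank et al., 1997). For large $m$, take $N$ of them. Their Gram matrix is $N\Pi$, where $\Pi$ is a projection of rank $k$. Its diagonal entries are $1/N$, and its off-diagonal entries are $O(m^{-1/2})$.

Let $\mathcal T=\{z\in\operatorname{range}\Pi:|z|\le N^{1/6}\sqrt{m'}\}$. For independent uniform signs $\epsilon_j$, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives

$$\mathbb E\sup_{z\in\mathcal T}\Big|\sum_j\epsilon_j\sin(\omega z_j)\Big|\le2\,\mathbb E\sup_{z\in\mathcal T}|\epsilon^\top z|\le2N^{1/6}\sqrt{m'k}=2m'N^{-1/3}.$$

Fix signs for which the supremum is at most this bound, and put

$$\Pi_\epsilon=\operatorname{diag}(\epsilon)\,\Pi\operatorname{diag}(\epsilon),\qquad R=N^{-1}I+(N-1)\Pi_\epsilon.$$

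This is a positive definite correlation matrix with two distinct eigenvalues, both independent of $m$. Hence $f(R)$ is a fixed linear combination of $I$ and $\Pi_\epsilon$, and its off-diagonal entries are $O(m^{-1/2})$. The same holds for $B(R)$, because $R^{-1}$ has a constant diagonal depending only on $N$.

Suppose that $Z$ has all margins $F_\theta$ and correlation matrix $R$, and put $z=\Pi_\epsilon Z$. Then

$$\mathbb E|Z-z|^2\le m'/N,\qquad\Pr(|z|>N^{1/6}\sqrt{m'})\le N^{-1/3}.$$

Outside the latter event, $\operatorname{diag}(\epsilon)z\in\mathcal T$. Oddness of the sine then gives $|\sum_j\sin(\omega z_j)|\le2m'N^{-1/3}$. Consequently

$$\delta=\frac1{m'}\Big|\mathbb E\sum_j\sin(\omega Z_j)\Big|\le N^{-1/2}+2N^{-1/3}+N^{-1/3}<\delta,$$

a contradiction. The matrix $R\oplus I_{m-m'}$ proves the upper bounds.

**Lower bounds.** Suppose that all off-diagonal coordinates are at most $\sqrt{u/m}$ in absolute value.

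For $F=f_0(R)$, we have $R-F=(I+F^2)^{1/2}$ and $F_{jj}=\{1-(R^{-1})_{jj}\}/2\le0$. Jensen's inequality gives

$$(1-F_{jj})^2\le1+(F^2)_{jj}\le1+F_{jj}^2+u,$$

so $|F_{jj}|\le u/2$. Therefore $\delta_2(R)=4\max_j(F^2)_{jj}\le4u+u^2$.

For $B=B(R)$, we have $A_{jj}=(A^{-1})_{jj}=\Delta_{jj}^{1/2}\ge1$. Thus $B$ has zero diagonal, and

$$2\Delta_{jj}\le(A^2+A^{-2})_{jj}=2+4(B^2)_{jj}\le2+4u.$$

It follows that $R_{jk}^2\le A_{jk}^2$ and $(R^{-1})_{jk}^2\le(1+2u)(A^{-1})_{jk}^2$. Summing over $k$ gives $\delta_2(R)\le2(1+2u)^2-2$.

In both cases, Theorem 2 applies with $\ell=0$ once $u$ is a sufficiently small constant. ∎

### B.6 Proof of Proposition 3

Since $R$ has unit diagonal,

$$\sum_{j\ne k}\gamma_{jk}(1-R_{jk})=\mathbf1^\top(\log R)\mathbf1-\operatorname{tr}(R\log R)\le m\log m.$$

Here we used $\lambda_{\max}(R)\le m$ and $\operatorname{tr}(R\log R)\ge\operatorname{tr}(R-I)=0$. For Bernoulli means $p_j\le p_k$, the covariance is at most $p_j(1-p_k)$, so $R_{jk}\le e^{-|\theta_j-\theta_k|/2}$. The left side is therefore at least $\alpha_0m(m-1)\bar d$. ∎

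### B.7 Calculation of the Constants

**Bernoulli.** The variable $Z_\theta$ takes the values $-e^{\theta/2}$ and $e^{-\theta/2}$. A centred $U$ is dominated by it in convex order exactly when $U$ lies between these values. The largest variance of a centred law on $[-u,v]$ is $uv$. This gives $\rho_+=e^{-|\Theta|/2}$ and $\rho_*=e^{-\max_\Theta|\theta|}=p/(1-p)$. Also $h=1$ and $\sigma_*^2=p(1-p)$.

**Poisson.** The lower endpoint of the support forces $|U|\le\sqrt{\mu_0}$, so $\rho_*\le\mu_0$. If $\mu\le\log2$, then $\{y=0\}$ contains an event of probability $1/2$, after auxiliary randomization. The conditional mean of the standardized response given the indicator of this event is $\pm\sqrt\mu$. Hence the symmetric law on $\pm\sqrt{\mu_0}$ is admissible, and $\rho_*=\mu_0$. Finally, $\mu_0/(1-\mu_0)<4\mu_0$ because $\mu_0<3/4$.

**Exponential.** For centred laws, convex order is equivalent to pointwise order of the integrals of the quantile functions over $[1-u,1]$. For $Z_\theta$ and $-Z_\theta$, these integrals are $-u\log u$ and $-(1-u)\log(1-u)$. Their minimum is concave, so it defines the largest admissible law. That law has variance

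$$\rho_*=2\int_{1/2}^1(1+\log u)^2\,du=1-(\log2)^2.$$

Since $h=0$, we obtain $\kappa=(\log2)^{-2}-1$.
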